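\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\gbf}{\mathbf{g}}

\begin{document}
\title{\bf A Polynomial-Time Algorithm for Non-Trivial Well-Supported Equilibria
with One Almost Exact Player in Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $(\delta,\eps)$-well-supported Nash equilibrium of an $n\times n$ game with
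payoffs in $[0,1]$, the row player uses only $\delta$-best responses and the
column player uses only $\eps$-best responses. Deligkas, Fasoulakis and Markakis
bring both parameters arbitrarily close to $1/2$ in polynomial time. We ask how
accurate one player can be made if the other only has to keep some guarantee
$\eps<1$. We show that every constant $\delta>0$ is attainable in polynomial time,
with $\eps=1-\Omega(\delta^3 2^{-1/\delta})$. In the profile we compute, the
column player uses $O(\delta^{-3}2^{1/\delta})$ strategies, whatever the size of
the game. This is optimal up to a factor polynomial in $1/\delta$: some games
require $\Omega(\delta\,2^{1/\delta})$ strategies for every $\eps<1$. Finally,
when $\delta$ is below an absolute constant and $\eps<1$, randomized algorithms
need $\Omega(n^2)$ payoff queries, and randomized protocols need $n^{\Omega(1)}$
bits of communication. Thus, this guarantee can be computed in polynomial time,
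but neither with few queries nor with polylogarithmic communication.
\end{abstract}

\section{Introduction}
Computing a Nash equilibrium of a bimatrix game is
PPAD-complete~\cite{DGP09,CDT09}, so much of the work on the problem concerns its
relaxations. Two of them are standard for payoffs in $[0,1]$. An $\eps$-Nash
equilibrium bounds by $\eps$ the average regret of each player. An
$\eps$-well-supported Nash equilibrium ($\eps$-WSNE) bounds by $\eps$ the regret
of every pure strategy that is played. For constant $\eps>0$, both can be found in
quasi-polynomial time~\cite{LMM03,KS10}. For a sufficiently small constant, such a
running time is necessary under the exponential-time hypothesis for
PPAD~\cite{Rub16}.

The polynomial-time guarantee for well-supported equilibria went from
$2/3$~\cite{KS10} to $0.6608$~\cite{FGSS16} and $0.6528$~\cite{CDF19}, before
Deligkas, Fasoulakis and Markakis~\cite{DFM22} reached every constant above $1/2$.
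Two cases of their algorithm deliver more than their theorem states. In the
``low-high'' case, one player uses only exact best responses, and the whole error
falls on her opponent. In the ``high'' case, the supports have constant size. This
suggests the following question.

\begin{quote}
\emph{Can we always make one player almost exact, in polynomial time, while her
opponent keeps a non-trivial well-supported guarantee? How many strategies does
the opponent then need?}
\end{quote}

For average regret there is a short answer, obtained by changing the weights in the
algorithm of~\cite{DMP09}. Take a row $i$, a best response $j$ to $i$, and a best
response $k$ to $j$. Let the column player choose $j$, and let the row player
choose $i$ with probability $\delta$ and $k$ otherwise. The regrets are at most
$\delta$ and $1-\delta$. This gives nothing for well-supported equilibria, where a
bad strategy counts in full however rarely it is played. To our knowledge, no
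published polynomial-time algorithm gives one player a well-supported guarantee
below $1/2$ and the other a guarantee below $1$.

\subsection{Our contribution}
We write $(\delta,\eps)$-WSNE for a profile whose well-supported guarantee is
$\delta$ for the row player and $\eps$ for the column player.

\paragraph{Algorithm 1 (main result).}
For every constant $\delta>0$, we compute in polynomial time a
$(\delta,1-\frac1{2K})$-WSNE in which the column player uses at most
$K=O(\delta^{-3}2^{1/\delta})$ strategies (Theorem~\ref{thm:main}). The degree of
the polynomial is $O(K)$. As in~\cite{DFM22}, we first try to hold down the column
player's payoff by linear programming, and we search over small supports if this
fails. The difficulty is that a best response to a sample of constant size may be
useless against a second sample from the same distribution. We overcome it by
spreading each sample over about $1/\delta$ geometrically growing sizes. In every
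game, two independent samples of this kind are likely to have a common
$\delta$-best response.

\paragraph{A matching bound on the support.}
For every $\delta\le1/3$ there is a game in which every $(\delta,\eps)$-WSNE with
$\eps<1$ uses at least $\delta\,2^{1/\delta}/12$ columns
(Theorem~\ref{thm:support}). So the answer to the second question is
$2^{1/\delta}$, up to factors polynomial in $1/\delta$. In other words, if the
column player is limited to $k$ strategies and must keep a non-trivial guarantee,
then the best worst-case accuracy of the row player is $(1+o(1))/\log_2k$.

\paragraph{Queries and communication.}
The algorithm of~\cite{DFM22} can be run with $O(n\log n)$ payoff queries, and
that of~\cite{CDF19} with polylogarithmic communication. Neither is possible for
our guarantee. There is an absolute constant $\delta_0>0$ such that, for every
$\eps<1$, finding a $(\delta_0,\eps)$-WSNE takes $\Omega(n^2)$ queries and
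$n^{\Omega(1)}$ bits of communication, even with randomization
(Theorems~\ref{thm:query} and~\ref{thm:comm}). We know of no earlier approximation
guarantee for bimatrix games that is computable in polynomial time and is subject
to either of these randomized lower bounds.

\subsection{Further related work}
Sampling from an equilibrium gives supports of logarithmic size~\cite{LMM03}.
Czumaj, Fasoulakis and Jurdzi\'nski~\cite{CFJ14} take a sample of constant size
and discard its bad strategies, and our proof also ends with such a step.
Anbalagan et al.~\cite{AHL15} prove that for no $\eps<1$ can the supports of
\emph{both} players in an $\eps$-WSNE be bounded by a constant. Hence
Theorem~\ref{thm:main} cannot be extended to bound the row player's support as
well. Their proof uses a connection to cycles and domination in digraphs that goes
back to~\cite{DMP09}. Theorem~\ref{thm:support} combines their digraphs with the
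logarithmic scoring rule~\cite{Good52}.

Fearnley and Savani~\cite{FS16} prove quadratic query lower bounds for
deterministic algorithms when $\eps<1/2$, and for randomized algorithms when
$\eps$ is of order $1/n$. When both players must have a small constant regret, the
randomized communication complexity is $n^{\Omega(1)}$~\cite{BR17}, and in fact
$n^{2-o(1)}$~\cite{GR18}; the latter bound also holds for queries. Goldberg and
Pastink~\cite{GP14} show that one-way communication gives no $\eps$-WSNE with
$\eps<1$. Our query bound uses a discrete form of the path embedding of Hirsch,
Papadimitriou and Vavasis~\cite{HPV89}. Our communication bound is a short
reduction from a theorem of Ganor, Karthik and P\'alv\"olgyi~\cite{GKP19}. For
recent algorithms for average regret, see~\cite{LL26}.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$, and let $\Delta^n$ be the set of probability
distributions on $[n]$. A bimatrix game is a pair $R,C\in[0,1]^{n\times n}$. Under
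a profile $(\xbf,\ybf)\in\Delta^n\times\Delta^n$, the row player receives
$R(\xbf,\ybf)=\xbf^TR\ybf$ and the column player receives
$C(\xbf,\ybf)=\xbf^TC\ybf$. The point mass on $i$ is $e_i$, and we abbreviate
$R(e_i,\ybf)$ and $C(\xbf,e_j)$ to $R(i,\ybf)$ and $C(\xbf,j)$. Some of our games
are rectangular. They can be made square by duplicating strategies, which affects
none of our claims.

\medskip\noindent{\bf Well-supported equilibria.}
For a column strategy $\ybf$, put
\[
\varphi(\ybf)=\max_iR(i,\ybf),\qquad
\reg(i,\ybf)=\varphi(\ybf)-R(i,\ybf),\qquad
A_\delta(\ybf)=\{i:\reg(i,\ybf)\le\delta\}.
\]
A profile $(\xbf,\ybf)$ is a \emph{$(\delta,\eps)$-WSNE} if
$\supp(\xbf)\subseteq A_\delta(\ybf)$ and $C(\xbf,j)\ge\max_kC(\xbf,k)-\eps$ for
every $j\in\supp(\ybf)$. For $\eps=1$ the second condition is vacuous. The next
two observations are immediate from the definitions. We write $\tv$ for total
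variation distance.

\begin{observation}\label{obs:lip}
The functions $R(i,\cdot)$ and $\varphi$ are $1$-Lipschitz with respect to $\tv$.
Consequently, $\reg(i,\cdot)$ is $2$-Lipschitz.
\end{observation}

When $C$ has entries in $\{0,1\}$, we say that column $j$ \emph{wins} against row
$i$ if $C_{ij}=1$.

\begin{observation}\label{obs:win}
Let $C$ have entries in $\{0,1\}$, and let $(\xbf,\ybf)$ be a
$(\delta,\eps)$-WSNE with $\eps<1$. If some column wins against all rows in
$\supp(\xbf)$, then every column in $\supp(\ybf)$ wins against at least one of
them.
\end{observation}

\noindent{\bf Concentration.} We use the bounded differences inequality.

\begin{lemma}[\cite{McD89}]\label{lem:mcd}
Let $X$ be a function of independent random variables, such that changing the
$t$-th variable changes $X$ by at most $c_t$. Then
$\Pr[X>\E X+\tau]\le\exp(-2\tau^2/\sum_tc_t^2)$ for every $\tau>0$.
\end{lemma}

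\noindent{\bf Layered strategies.}
Given $\delta\in(0,1]$, set
\begin{equation}\label{eq:par}
L=\lceil1/\delta\rceil+1,\qquad m=200L^3,\qquad K=m(2^L-1),\qquad
\eta=\frac1{2K}.
\end{equation}
Then $L\ge2$, $K=O(\delta^{-3}2^{1/\delta})$, and
$\frac1L+\frac1{L^2}\le\frac1{L-1}\le\delta$. We call the elements of $[K]$
\emph{slots}, and we split them into $L$ \emph{layers} of sizes
$m,2m,\dots,2^{L-1}m$. Each layer has weight $1/L$, shared equally among its
slots. If $w_t$ is the weight of slot $t$, then
\begin{equation}\label{eq:w}
\sum_tw_t=1,\qquad \max_tw_t=\frac1{Lm},\qquad \sum_tw_t^2\le\frac2{L^2m}.
\end{equation}
The \emph{layered strategy} of a tuple $s\in[n]^K$ is $\ybf_s=\sum_tw_te_{s_t}$.
Its \emph{restriction} to a non-empty set $G\subseteq[K]$ is
$\ybf_{s,G}=\sum_{t\in G}w_te_{s_t}/\sum_{t\in G}w_t$. Note that
$\tv(\ybf_s,\ybf_{s,G})\le\sum_{t\notin G}w_t$.

\section{The algorithm}

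\begin{tcolorbox}[title={Algorithm 1: One almost exact player}]
{\bf Input:} A bimatrix game $(R,C)$ and a constant $\delta\in(0,1]$, with
$K,\eta$ as in \eqref{eq:par}.\\
{\bf Output:} A $(\delta,1-\eta)$-WSNE that uses at most $K$ columns.
\begin{itemize}
\item[{\bf(a)}] For every $s\in[n]^K$, look for a strategy $\xbf$ with
$\supp(\xbf)\subseteq A_\delta(\ybf_s)$ and $C(\xbf,j)\le1-\eta$ for all
$j\in[n]$. If there is one, return $(\xbf,\ybf_s)$.
\item[{\bf(b)}] Otherwise, go through all $r,s\in[n]^K$ and all non-empty
$G\subseteq[K]$. Return the first profile
$\big(\frac1{|G|}\sum_{t\in G}e_{r_t},\ \ybf_{s,G}\big)$ that is a
$(\delta,1-\eta)$-WSNE.
\end{itemize}
\end{tcolorbox}

\begin{theorem}\label{thm:main}
For every constant $\delta\in(0,1]$, Algorithm 1 computes in polynomial time a
$(\delta,1-\frac1{2K})$-WSNE $(\xbf,\ybf)$ with $|\supp(\ybf)|\le K$, where
$K=O(\delta^{-3}2^{1/\delta})$.
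\end{theorem}

We outline the two cases before giving the proof.
\begin{itemize}
\item {\bf Case (a): the column player can be held down.} If no column earns more
than $1-\eta$, then no column has regret above $1-\eta$, and we are done.
\item {\bf Case (b): the column player always has a reply.} If Case (a) fails,
then for every $s$ the column player has a reply that earns almost $1$ against
\emph{all} $\delta$-best responses to $\ybf_s$. We draw $K$ independent tuples,
reply to each, and combine the replies into a new layered strategy. By a fixed
point argument, the new tuple can be given the same distribution as the old ones.
It then shares a $\delta$-best response with almost every old tuple. The row
player mixes over these shared responses, so each reply meets a row against which
it does well.
\end{itemize}
The fixed point is used only in the analysis. The algorithm never computes it.

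\subsection{Proof of Theorem~\ref{thm:main}}
For $s,s'\in[n]^K$, let $b(s,s')$ be the best response of smallest index to
$\frac12(\ybf_s+\ybf_{s'})$. The following lemma is the reason for using layers.
Its bounds do not depend on $n$, $R$ or $\mu$.

\begin{lemma}[Common response]\label{lem:common}
Let $\mu\in\Delta^n$, let all entries of $s,s'\in[n]^K$ be drawn independently
from $\mu$, and let $i=b(s,s')$. With probability at least $1-\frac1{8L^2}$, both
$\reg(i,\ybf_s)$ and $\reg(i,\ybf_{s'})$ are at most $\frac1L+\frac1{2L^2}$.
\end{lemma}
\begin{proof}
Put $\zbf=\frac12(\ybf_s+\ybf_{s'})$ and $\tau=\frac1{4L^2}$. Since
$R(i,\zbf)=\varphi(\zbf)$, we have $\reg(i,\ybf_s)=X+Y$, where
\[
X=\varphi(\ybf_s)-\varphi(\zbf),\qquad Y=R(i,\zbf)-R(i,\ybf_s).
\]

We first bound $X$. The strategy $\ybf_s$ is the average of $L$ independent
empirical distributions of $\mu$, with sample sizes $m,2m,\dots,2^{L-1}m$. The
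strategy $\zbf$ is such an average too, with sizes $2m,4m,\dots,2^Lm$. In $\zbf$,
replace the empirical distribution of size $2^Lm$ by a fresh one of size $m$. This
moves $\zbf$ by at most $1/L$ in total variation, and the result has the same
distribution as $\ybf_s$. By Observation~\ref{obs:lip}, $\E X\le1/L$. Changing
$s_t$ changes $X$ by at most $3w_t/2$, and changing $s'_t$ changes it by at most
$w_t/2$. By \eqref{eq:w}, the squares of these bounds sum to at most $5/(L^2m)$.
Lemma~\ref{lem:mcd} gives
\[
\Pr[X>1/L+\tau]\le\exp(-2\tau^2L^2m/5)=e^{-5L}.
\]

To bound $Y$, condition on the unordered pairs $\{s_t,s'_t\}$ for all $t$. This
fixes $\zbf$, and hence $i$. The orders within the pairs remain independent and
uniform. Therefore
\[
Y=\sum_t\frac{w_t}2\,\big(R_{i,s'_t}-R_{i,s_t}\big)
\]
is a sum of independent terms of mean zero, where the $t$-th term lies in
$[-w_t/2,w_t/2]$. Lemma~\ref{lem:mcd} gives
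$\Pr[Y>\tau]\le\exp(-\tau^2L^2m)\le e^{-5L}$.

The same bounds hold with $s$ and $s'$ exchanged. The total failure probability is
at most $4e^{-5L}\le\frac1{8L^2}$.
\end{proof}

Next we record what the failure of Case (a) provides.

\begin{lemma}\label{lem:fix}
If Algorithm 1 reaches Case (b), then there are column strategies $\gbf_s$, one
for each $s\in[n]^K$, and a distribution $\mu\in\Delta^n$, such that:
\begin{enumerate}
\item $C(i,\gbf_s)>1-\eta$ for every $s$ and every $i\in A_\delta(\ybf_s)$;
\item if $s$ is drawn from $\mu^K$ and then $j$ is drawn from $\gbf_s$, then $j$
has distribution $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $s$. Every $\xbf$ supported on $A_\delta(\ybf_s)$ has
$\max_jC(\xbf,j)>1-\eta$. The minimax theorem, applied to the rows of $C$ in
$A_\delta(\ybf_s)$, gives a strategy $\gbf_s$ as in Point 1. The map
\[
\mu\ \longmapsto\ \sum_{s\in[n]^K}\Big(\prod_{t=1}^K\mu(s_t)\Big)\gbf_s
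\]
is continuous and sends $\Delta^n$ to itself. By Brouwer's theorem it has a fixed
point, which satisfies Point 2.
\end{proof}

\begin{lemma}[Case (b)]\label{lem:b}
If Algorithm 1 reaches Case (b), then one of the profiles that it examines is a
$(\delta,1-\eta)$-WSNE.
\end{lemma}
\begin{proof}
Take $\gbf_s$ and $\mu$ from Lemma~\ref{lem:fix}. Independently for every slot
$t$, draw a tuple $s^t$ from $\mu^K$ and then a column $j_t$ from $\gbf_{s^t}$.
Let $J=(j_1,\dots,j_K)$. Let $J^t$ be obtained from $J$ by replacing $j_t$ with a
fresh draw from $\mu$. By Point 2, $J^t$ has distribution $\mu^K$. It is also
independent of the pair $(s^t,j_t)$. Put $i_t=b(s^t,J^t)$, and call slot $t$
\emph{good} if
\begin{itemize}
\item[(i)] $\reg(i_t,\ybf_{s^t})$ and $\reg(i_t,\ybf_{J^t})$ are both at most
$\frac1L+\frac1{2L^2}$, and
\item[(ii)] $C_{i_t,j_t}\ge\frac12$.
\end{itemize}

By Lemma~\ref{lem:common}, (i) fails with probability at most $\frac1{8L^2}$.
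Condition on values of $s^t$ and $J^t$ for which (i) holds. Then $i_t$ is a fixed
row in $A_\delta(\ybf_{s^t})$, while $j_t$ still has distribution $\gbf_{s^t}$. By
Point 1, the conditional expectation of $1-C_{i_t,j_t}$ is below $\eta$. By
Markov's inequality, (ii) fails with conditional probability at most $2\eta=1/K$.

Hence the expected total weight of the slots that are not good is at most
$\frac1{8L^2}+\frac1K$. Fix an outcome in which the weight is at most this bound.
The set $G$ of good slots is then non-empty. Consider the profile
\[
\xbf=\frac1{|G|}\sum_{t\in G}e_{i_t},\qquad \ybf=\ybf_{J,G},
\]
which is among those examined in Case (b). For $t\in G$ we have
\[
\tv(\ybf,\ybf_{J^t})\le\tv(\ybf,\ybf_J)+w_t
\le\frac1{8L^2}+\frac1K+\frac1{Lm}\le\frac1{4L^2}.
\]
By (i) and Observation~\ref{obs:lip},
$\reg(i_t,\ybf)\le\frac1L+\frac1{L^2}\le\delta$. This is the condition for the row
player. Every column in $\supp(\ybf)$ equals $j_t$ for some $t\in G$, and by (ii)
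it earns $C(\xbf,j_t)\ge\frac1{2|G|}\ge\eta$. No column earns more than $1$, so
the condition for the column player holds as well.
\end{proof}

A profile returned in Case (a) is a $(\delta,1-\eta)$-WSNE, because all column
payoffs against $\xbf$ lie in $[0,1-\eta]$. Otherwise, Lemma~\ref{lem:b} shows
that Case (b) succeeds. In both cases at most $K$ columns are used. The algorithm
solves at most $n^K$ linear programs and tests at most $2^Kn^{2K}$ profiles, which
takes polynomial time for constant $\delta$. This proves Theorem~\ref{thm:main}.

\section{A Matching Bound on the Support}
In this section we show that the exponential size of layered strategies cannot be
avoided, and that the base $2$ is the correct one.

\begin{theorem}\label{thm:support}
For every $\delta\in(0,\frac13]$ there is a bimatrix game in which every
$(\delta,\eps)$-WSNE $(\xbf,\ybf)$ with $\eps<1$ has
$|\supp(\ybf)|\ge\delta\,2^{1/\delta}/12$.
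\end{theorem}

In our game the row player spends a budget on predicting the column. Against a
small support, an accurate row player must put more than half of the budget on
that support. The column player tries to dominate more than half of the budget in
one of the following digraphs, which are built from a theorem of
Haight~\cite{Hai73}.

\begin{lemma}[Anbalagan et al.~\cite{AHL15}]\label{lem:digraph}
For every $k\ge1$ there is a finite digraph that has no directed cycle of length
at most $k$, and in which every set of at most $k$ vertices is contained in the
out-neighbourhood $N^+(j)$ of some vertex $j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Let $M=\lfloor2^{1/\delta-1}\rfloor-1$, so that $M\ge2^{1/\delta-2}$. Let $k$ be
the largest integer strictly below $\delta M/3$. It suffices to exclude supports
of size at most $k$, and we may assume $k\ge1$. Let $V$ be the vertex set of the
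digraph from Lemma~\ref{lem:digraph}. The columns are the elements of $V$. The
rows are the vectors $a\in\mathbb{Z}_{\ge0}^V$ with $a(V)\le M$, where
$a(S)=\sum_{j\in S}a_j$. The payoffs are
\[
R_{a,j}=\frac{\log_2(1+a_j)}{\log_2(1+M)},\qquad
C_{a,j}=\begin{cases}1&\text{if }a(N^+(j))>M/2,\\0&\text{otherwise.}\end{cases}
\]
Suppose that $(\xbf,\ybf)$ is a $(\delta,\eps)$-WSNE with $\eps<1$, and that
$T=\supp(\ybf)$ has size at most $k$.

We claim that $a(T)>M/2$ for every $a\in\supp(\xbf)$. Suppose instead that
$a(T)\le M/2$. Let $\lambda=M/(k+M/2)$. Define
$a'_j=\lceil\lambda(1+a_j)\rceil-1$ for $j\in T$, and $a'_j=0$ elsewhere. Then
$a'(V)\le\lambda(k+M/2)=M$, so $a'$ is a row. Against every $j\in T$,
\[
R_{a',j}-R_{a,j}\ \ge\ \frac{\log_2\lambda}{\log_2(1+M)}
\ =\ \frac{1-\log_2(1+2k/M)}{\log_2(1+M)}
\ \ge\ \frac{1-3k/M}{1/\delta-1}\ >\ \delta .
\]
This contradicts $a\in A_\delta(\ybf)$, and the claim follows.

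Some vertex has all of $T$ in its out-neighbourhood. By the claim, this column
wins against every row in $\supp(\xbf)$. By Observation~\ref{obs:win}, each
$j\in T$ wins against some $a\in\supp(\xbf)$. For this row, both $a(N^+(j))$ and
$a(T)$ exceed $M/2$, so $N^+(j)$ meets $T$. Thus every vertex of $T$ has an
out-neighbour in $T$. This yields a directed cycle of length at most $k$, a
contradiction.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:support} together give the following.

\begin{corollary}
Let $k(\delta)$ be the least $k$ such that every bimatrix game has, for some
$\eps<1$, a $(\delta,\eps)$-WSNE that uses at most $k$ columns. Then
$\log_2k(\delta)=1/\delta\pm O(\log(1/\delta))$ as $\delta\to0$.
\end{corollary}

\section{Lower Bounds for Queries and Communication}
We now show that, for small $\delta$, no algorithm with the guarantee of
Algorithm 1 can avoid reading a constant fraction of the game. Throughout this
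section, algorithms and protocols may be randomized and must succeed with
probability at least $2/3$.

\subsection{Payoff queries}
A payoff query names a pair $(i,j)$ and returns $R_{ij}$ and $C_{ij}$.

\begin{theorem}\label{thm:query}
There is a constant $\delta_0>0$ such that, for every $\eps<1$, finding a
$(\delta_0,\eps)$-WSNE of an $n\times n$ game requires $\Omega(n^2)$ payoff
queries. The implied constant does not depend on $\eps$.
\end{theorem}

We reduce from a search problem on permutations, whose hardness follows from a
standard switching argument.

\begin{lemma}\label{lem:perm}
Let $N$ be a positive multiple of $8$, and let $\pi$ be a uniformly random
permutation of $[N]$. An algorithm that asks $q\le N^2/1000$ questions of the form
``is $\pi(a)=b$?'', all with $b\ne1$, finds $\pi^{-1}(1)$ with probability less
than $2/3$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. Call an argument $a$ or a value
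$b$ \emph{open} if its partner under $\pi$ has not been disclosed. We may assume
that questions are not repeated and involve only open elements. As soon as an open
element has received $N/8$ negative answers, we disclose its partner for free.
This happens for at most $8q/N$ arguments and at most $8q/N$ values. If fewer than
$N/2$ arguments remain open, we stop and declare success.

Before we stop, any open pair $(a,b)$ has $\pi(a)=b$ with conditional probability
at most $4/N$. Indeed, $\pi$ is uniform among the permutations consistent with the
history. Take such a permutation with $\pi(a)=b$. There are at least $N/2-1-N/4$
open arguments $a'\ne a$ for which neither $(a,\pi(a'))$ nor $(a',b)$ has been
answered negatively. Exchanging the values at $a$ and $a'$ gives a consistent
permutation that does not map $a$ to $b$. From it we can recover $a'$ and $\pi$,
so the bound follows.

The free disclosures close at most $16q/N\le N/4$ arguments. Stopping therefore
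requires at least $N/4$ positive answers. Their expected number is at most $4q/N$,
so we stop with probability at most $16q/N^2$. The value $1$ can be disclosed only
as the free partner of an argument, which has probability at most $(8q/N)(4/N)$.
If it stays open, the final guess is correct with probability at most $4/N$. The
total is at most $0.048+4/N<2/3$.
\end{proof}

\noindent{\bf The game.}
Let $D=1000$. Take $N$ disjoint directed paths, called \emph{segments}, with $4D$
vertices each. For every $a$ with $\pi(a)\ne1$, add an arc from the last vertex of
segment $a$ to the first vertex of segment $\pi(a)$. The result is one directed
path, possibly together with cycles of length at least $4D$. The path starts at
the first vertex $o$ of segment $1$, and it ends at the last vertex $o'$ of
segment $\pi^{-1}(1)$.

Write $v+d$ and $v-d$ for the vertices $d$ steps after and before $v$. A position
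before $o$ is read as $o$, and a position after $o'$ is omitted. Define the
\emph{loss} $\ell(v,j)=\min\{\dist(v,j)^2,D^2\}$, where $\dist$ is undirected
distance, which is infinite between components.

The columns are the vertices. The rows are the pairs $(v,h)$ of a vertex $v$ and a
\emph{level} $h\in\{0,\dots,4\}$. The row player's payoff is
$(U+4D^2)/(5D^2)\in[0,1]$, where
\[
U((v,h),j)=\sum_{k=1}^h\big(14-k-\ell(v,j)\big).
\]
The matrix $C$ has entries in $\{0,1\}$, and the columns that win against $(v,h)$
are as follows.
\[
\begin{array}{c|c|c|c|c}
h=0&h=1&h=2&h=3&h=4\\\hline
o&o,\ v-1,\ v-2&v-1,\ v-2&v\pm1,\ v\pm2&v+1,\ v+2
\end{array}
\]
The row player chooses a higher level when the column strategy is more
concentrated. A concentrated column strategy is pushed forwards. A diffuse one is
pushed backwards or returned to $o$. We set $\delta_0=1/(20D^2)$, which
corresponds to a regret of $1/4$ in terms of $U$.

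\begin{lemma}\label{lem:path}
In every $(\delta_0,\eps)$-WSNE $(\xbf,\ybf)$ with $\eps<1$, the strategy $\ybf$
puts more than half of its mass on segment $\pi^{-1}(1)$.
\end{lemma}
\begin{proof}
Let $f(v)=\E_{j\sim\ybf}\,\ell(v,j)$, let $v^*$ minimize $f$, and put
$f^*=f(v^*)$. Let $A=A_{\delta_0}(\ybf)$. Comparing a row $(v,h)\in A$ with
$(v^*,h)$, $(v,h-1)$ and $(v^*,h+1)$ gives
\begin{align}
f(v)\le f^*+\tfrac14\quad\text{and}\quad f(v)&\le14-h+\tfrac14
&&\text{if }h\ge1,\label{eq:up}\\
f^*&\ge13-h-\tfrac14&&\text{if }h\le3.\label{eq:low}
\end{align}
It follows that any two levels occurring in $A$ differ by at most one.

Let $P$ be the set of vertices $v$ such that $(v,h)\in A$ for some $h\ge1$. If $P$
were empty, then Observation~\ref{obs:win} would give $\ybf=e_o$. Then $f^*=0$,
contrary to \eqref{eq:low}. So $P$ is non-empty. Every $v\in P$ has $f(v)\le14$,
and Markov's inequality gives
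\begin{equation}\label{eq:far}
\Pr_{j\sim\ybf}[\dist(v,j)>D/2]\le56/D^2.
\end{equation}

We next show that any $v,v'\in P$ are at distance $d\le1$. Some $j$ has
$\ell(v,j)+\ell(v',j)\le28$, so $d<8$. Suppose that $d\ge2$. Let $u$ be the
neighbour of $v$ towards $v'$, and let $u'$ be the neighbour of $v'$ towards $v$.
The quantity $\ell(v,j)+\ell(v',j)-\ell(u,j)-\ell(u',j)$ equals $2d-2$ when
$\dist(v,j)\le D/2$, and it is always at least $-4D$. By \eqref{eq:far},
\[
f(v)+f(v')-f(u)-f(u')\ge2(1-56/D^2)-224/D>1.
\]
By \eqref{eq:up}, the left side is at most $1/2$, a contradiction. Thus
$P=\{p,p'\}$, where $p'=p$ or $p'=p+1$.

If $\dist(p,o')\le2$, the lemma follows from \eqref{eq:far}. Assume otherwise, so
that $p+3$ exists. Then one column wins against all of $A$. This column is $o$ if
the levels lie in $\{0,1\}$, it is $p'-2$ if they lie in $\{1,2,3\}$, and it is
$p+2$ if they lie in $\{3,4\}$. By Observation~\ref{obs:win}, every column in
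$\supp(\ybf)$ wins against some row of $A$. There are two cases.
\begin{itemize}
\item {\bf All levels in $A$ are at least $2$.} Then $\supp(\ybf)$ lies within
distance $3$ of $p$, so $f^*\le9$. By \eqref{eq:low}, only level $4$ occurs. Hence
$\supp(\ybf)\subseteq\{p+1,p+2,p+3\}$ and $f(p+1)\le f(p)-1$. This contradicts
\eqref{eq:up}.
\item {\bf All levels in $A$ are at most $2$.} Then
$\supp(\ybf)\subseteq\{o,p'-1,p'-2,p'-3\}$. By \eqref{eq:low} we have $f^*>9$, so
$\dist(o,p')>3$. Moving from $p'$ to $p'-1$ lowers the loss by at least $1$ at
every vertex of $\supp(\ybf)$ within distance $D/2$ of $p'$, and it raises the
loss at no vertex of $\supp(\ybf)$. By \eqref{eq:far},
$f(p'-1)\le f(p')-\frac12$. This again contradicts \eqref{eq:up}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Take $N=8\lfloor n/(160D)\rfloor$. The game has $20DN\le n$ rows and fewer
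columns, and we pad it to size $n\times n$. Let $v$ lie in segment $a$ and let $j$
lie in segment $b$. A path of length at most $D$ uses at most one added arc. Hence
both payoffs at $((v,h),j)$ are determined by whether there is an added arc from
$a$ to $b$, and whether there is one from $b$ to $a$. No added arc enters segment
$1$. So each payoff query can be answered with at most two questions of the kind
in Lemma~\ref{lem:perm}. By Lemma~\ref{lem:path}, a correct output identifies
$\pi^{-1}(1)$. Therefore more than $N^2/2000$ queries are needed.
\end{proof}

\subsection{Communication}
In this model the row player knows only $R$, the column player knows only $C$, and
each must output her own strategy.

\begin{theorem}\label{thm:comm}
There is a constant $\delta_0>0$ such that, for every $\eps<1$, finding a
$(\delta_0,\eps)$-WSNE of an $n\times n$ game requires $n^{\Omega(1)}$ bits of
communication.
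\end{theorem}

Let $\|\cdot\|$ be the Euclidean norm divided by the square root of the dimension.

\begin{lemma}[Theorem 1.2 of~\cite{GKP19}]\label{lem:gkp}
There are constants $\lambda\ge1$ and $\gamma>0$ for which the following task has
randomized communication complexity $2^{\Omega(d)}$. One party holds a
$\lambda$-Lipschitz map $f_A:[0,1]^d\to[0,1]^{d'}$, where $d'=O(d)$. The other
holds a $\lambda$-Lipschitz map $f_B:[0,1]^{d'}\to[0,1]^d$. They must find a point
$p$ with $\|f_B(f_A(p))-p\|\le\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
We use the imitation game of~\cite{RW16}, with a threshold in place of one of its
quadratic payoffs. Fix a constant $\rho\le\gamma/(15\lambda^3)$ such that $1/\rho$
is a positive integer, and set $\delta_0=3\rho^2$. The rows $q$ and the columns
$p$ are the points of the grids of mesh $\rho$ in $[0,1]^{d'}$ and $[0,1]^d$,
respectively. Thus $n=2^{O(d)}$. Let $R_{q,p}=1-\|q-f_A(p)\|^2$. Let $C_{q,p}=1$
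if $\|p-f_B(q)\|\le3\lambda\rho$, and $C_{q,p}=0$ otherwise. Each party can build
her own matrix.

Let $(\xbf,\ybf)$ be a $(\delta_0,\eps)$-WSNE, and put $z=\E_{p\sim\ybf}f_A(p)$.
Up to a term that does not depend on $q$, the payoff $R(q,\ybf)$ equals
$-\|q-z\|^2$. Some grid point is within $\rho$ of $z$, so every
$q\in\supp(\xbf)$ has $\|q-z\|\le2\rho$. The grid point closest to $f_B(z)$
therefore wins against all these rows. By Observation~\ref{obs:win}, every
$p\in\supp(\ybf)$ wins against one of them, and so
$\|p-f_B(z)\|\le5\lambda\rho$.

In particular, $\supp(\ybf)$ has diameter at most $10\lambda\rho$. For any
$p\in\supp(\ybf)$, this gives $\|f_A(p)-z\|\le10\lambda^2\rho$, and hence
\[
\|f_B(f_A(p))-p\|\le10\lambda^3\rho+5\lambda\rho\le\gamma.
\]
The column player can announce such a point with $O(d)$ further bits.
Lemma~\ref{lem:gkp} now gives the bound $2^{\Omega(d)}=n^{\Omega(1)}$.
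\end{proof}

\section{Discussion}
We have shown that one player can be given any constant well-supported accuracy in
polynomial time, while her opponent keeps a non-trivial guarantee. We have also
determined, up to factors polynomial in $1/\delta$, how many strategies the
opponent needs. Our results leave three things undetermined.
\begin{itemize}
\item {\bf The opponent's guarantee.} Theorem~\ref{thm:support} concerns the
support only. It does not show that our gap $1-\eps$, of roughly $2^{-1/\delta}$,
is optimal. Can a polynomial-time algorithm achieve a gap polynomial in $\delta$?
\item {\bf The running time.} Theorem~\ref{thm:support} limits methods that
enumerate the column player's support. It does not exclude a running time of
$n^{\mathrm{poly}(1/\delta)}$ by other means.
\item {\bf The threshold for queries.} Some $\eps<1$ is attainable with
$O(n\log n)$ queries for every constant $\delta>1/2$~\cite{DFM22}, while
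$\Omega(n^2)$ queries are needed for small $\delta$. We have not optimized
$\delta_0$, and our proofs do not locate the transition.
\end{itemize}

\end{document}
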